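\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cw}{{\scriptstyle\mathcal{W}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\MSP}{\mathrm{MSP}}

\begin{document}

\title{Learning over Multitask Graphs without Local Strong Convexity: Stability Analysis and Optimal Dependence on the Network Size}
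\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the diffusion strategy of Nassif, Vlaski, Richard, and Sayed for multitask learning with a graph Laplacian regularizer. Their stability theorem gives every agent a steady-state mean-square error of the order of the step-size $\mu$, provided that every individual cost is strongly convex. We only require the regularized network cost to be $\nu$-strongly convex. The individual costs may be flat, or have curvature as low as $-\rho$. We prove a family of per-agent bounds that has the earlier bound as an endpoint, and that gives $O(\mu)$ errors for step-sizes independent of the number $N$ of agents and of the spectral gap. We then determine how the worst-case error of a single agent grows with $N$ for small step-sizes. For convex costs and noise power $\sigma^2$ it equals $(1+o(1))\,\mu\sigma^2\ln N/(4\nu)$, whereas network-level arguments give a bound linear in $N$. For nonconvex costs it grows as $N^{\theta^\star+o(1)}$, where $\theta^\star=1-\sqrt{\nu/(\nu+\rho)}$. The constant $1/4$ and the exponent $\theta^\star$ are optimal, even for independent and bounded gradient noise.
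\end{abstract}

\begin{IEEEkeywords}
Multitask networks, diffusion strategy, graph Laplacian regularization, nonconvex costs, per-agent error, stability analysis.
\end{IEEEkeywords}

%======================================
\section{Introduction}

In a multitask network, each agent learns its own model from streaming data and borrows information from neighbors with similar tasks. A standard way to encode this similarity is to add a graph Laplacian penalty to the sum of the individual costs. Nassif, Vlaski, Richard, and Sayed~\cite{part1} proposed a diffusion strategy for the resulting problem. Their main result~\cite[Theorem~2]{part1} bounds the steady-state mean-square error of \emph{each} agent by $O(\mu)$, and it underlies the performance analysis in~\cite{part2}. Its proof needs the gradient step of every agent to be a contraction. The bound is therefore inversely proportional to the smallest curvature in the network, and it is void as soon as one agent cannot identify its model on its own. Such agents are the ones with most to gain from cooperation.

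Other work treats either weaker curvature conditions or individual agents. Conditions on an aggregate cost are classical for single-task diffusion~\cite{sayed2014} and for learning under subspace constraints~\cite{subspace}. There the combination matrix is fixed, and the admissible step-sizes and the error constants depend on its spectral gap. Contraction arguments for the stacked iterate~\cite{tracking,larsson} control the total error of the network. The analyses in~\cite{vogels,takezawa} exploit the full spectrum of the combination matrix, again for network-level errors. Versini, Mangold, and Dieuleveut~\cite{versini} obtain expansions for the individual iterates, assuming that every cost is strongly convex with a bounded third derivative. Suppose that only the regularized cost is $\nu$-strongly convex and that no spectral gap is assumed. As far as we know, the best estimate that these methods give for one agent is then the network total, of order $N\mu\sigma^2/\nu$.

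In this paper, we extend the per-agent theorem of~\cite{part1} to this setting and find the correct dependence on $N$. For convex costs, the factor $N$ becomes $\frac14\ln N$. For costs with curvature at least $-\rho$, it becomes $N^{\theta^\star+o(1)}$. We prove matching lower bounds in both cases. We also give a local bound that involves only the agents near the one under study, so that the dependence on $N$ disappears on rings and grids.

Several tools are borrowed. Lemma~\ref{lem:weights} is an instance of interpolation with change of measure~\cite{steinweiss}. Theorem~\ref{th:sharp} uses a vector form of the Stroock--Varopoulos inequality~\cite{stroock,varopoulos}. The number $2/\theta^\star$ is known as the critical $L^p$ exponent for Schr\"odinger semigroups with form-bounded potentials (see~\cite{lsv} and its references), and our logarithmic law is analogous to the bounds on torsion functions in~\cite{vogt}. Those results concern linear deterministic equations. Our lower bound combines a discrete Hardy inequality~\cite{hlp} with the fact that a non-quadratic cost can turn zero-mean noise into drift, which was used for local SGD in~\cite{woodworth,glasgow}.

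\noindent\textbf{Notation.} Boldface letters are random. The symbol $\preceq$ compares vectors entry by entry, while $\leq$ between symmetric matrices is the semidefinite order. The norm $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix $X$ with nonnegative entries, $X^{\circ s}$ has entries $[X]_{k\ell}^s$, with $0^0=1$. The operators $\col$ and $\diag$ form block vectors and block diagonal matrices.

%======================================
\section{Distributed inference under collective strong convexity}

\subsection{Problem formulation and adaptive strategy}

Consider a connected graph on $N\geq2$ agents, with symmetric weights $a_{k\ell}\geq0$, Laplacian $L$, and largest degree $d=\max_k\sum_\ell a_{k\ell}$. Agent $k$ has a cost $J_k:\R^M\to\R$. With $\cw=\col\{w_k\}$, $\cL=L\otimes I_M$, and $\eta\geq0$, the network seeks the minimizer $\cw^o_\eta=\col\{w^o_{k,\eta}\}$ of
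\begin{equation}
J^{\rm glob}(\cw)=\sum_{k=1}^NJ_k(w_k)+\frac\eta2\,\cw^\top\cL\cw .
\end{equation}
The strategy of~\cite{part1} is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\bpsi_{k,i}&=\bw_{k,i-1}-\mu\nabla J_k(\bw_{k,i-1})+\mu\bs_{k,i},\\
\bw_{k,i}&=\bpsi_{k,i}-\mu\eta\sum_{\ell}a_{k\ell}(\bpsi_{k,i}-\bpsi_{\ell,i}),
\end{aligned}\right.
\end{equation}
where $\bs_{k,i}$ is the gradient noise. We write
\[
C=I_N-\mu\eta L,\qquad \cC=C\otimes I_M,\qquad \alpha=\mu\eta d .
\]

\begin{assumption}[Collective strong convexity]\label{as:cost}
The costs are twice differentiable, and there are constants $\nu>0$ and $\delta\geq\rho\geq0$ such that, at all points,
\begin{equation}
-\rho I_M\leq\nabla^2J_k\leq\delta I_M\quad(k=1,\ldots,N),\qquad \nabla^2J^{\rm glob}\geq\nu I_{MN}.
\end{equation}
\end{assumption}

Testing the last inequality on vectors with equal blocks shows that $\nu\leq\delta$. The hypothesis $\nabla^2J_k\geq\lambda_{k,\min}I_M>0$ of~\cite{part1} implies Assumption~\ref{as:cost} with $\rho=0$ and some $\nu\geq\min_k\lambda_{k,\min}$. For quadratic costs, Assumption~\ref{as:cost} says exactly that $J^{\rm glob}$ has a unique minimizer.

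\subsection{Summary of main results}

Theorem~\ref{th:mse} bounds the error of every agent at every iteration, in terms of a free parameter $\theta\in[0,1]$. The choice $\theta=0$ is the bound of~\cite{part1}. Positive values of $\theta$ let an agent benefit from curvature located elsewhere in the network. Theorems~\ref{th:sharp} and~\ref{th:opt} then identify the worst case over all networks with $N$ agents. The table lists the resulting coefficient of $\mu\sigma^2$ in the error of the worst agent, for small $\mu$ and large $N$.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline\hline
Individual costs & \cite[Theorem 2]{part1} & Network total & This paper\\
\hline
strongly convex & $O(1/\min_k\lambda_{k,\min})$ & $O(N/\nu)$ & $O(\min\{1/\min_k\lambda_{k,\min},\ \ln N/\nu\})$\\
convex & not covered & $O(N/\nu)$ & $(1+o(1))\ln N/(4\nu)$, optimal\\
curvature $\geq-\rho$ & not covered & $O(N/\nu)$ & $N^{\theta^\star+o(1)}$, optimal exponent\\
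\hline\hline
\end{tabular}
\end{center}

\noindent Here
\begin{equation}\label{eq:theta}
\theta^\star=1-\sqrt{\frac{\nu}{\nu+\rho}},\qquad\text{so that}\qquad\theta^\star(2-\theta^\star)(\nu+\rho)=\rho .
\end{equation}
For instance, $\rho=\nu$ gives $\theta^\star\approx0.29$. The growth is sublinear for every $\rho$.

%======================================
\section{Network stability}

The next condition is equivalent to~\cite[Assumption~3]{part1}, because the eigenvalues of $L$ lie in $[0,2d]$.

\begin{assumption}[Combination matrix]\label{as:comb}
It holds that $\alpha\leq1$. Thus $C$ is symmetric and stochastic.
\end{assumption}

Assumptions~\ref{as:cost} and~\ref{as:comb} are in force from now on.

\subsection{Stability of the Second-Order Error Moment}

\subsubsection{Existence and uniqueness of the fixed point}
Without noise, one iteration of~\eqref{eq:alg} is the map $T(\cw)=\cC(\cw-\mu\,\col\{\nabla J_k(w_k)\})$. Let $\gamma_k>0$ be any upper bound on $\sup_w\|I_M-\mu\nabla^2J_k(w)\|$, and define
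\begin{equation}
\gamma_c=\sup_{\cw}\big\|\cC\big(I_{MN}-\mu\,\diag\{\nabla^2J_k(w_k)\}\big)\big\|\leq\max_k\gamma_k .
\end{equation}
The map $T$ is $\gamma_c$-Lipschitz. In~\cite{part1}, all $\gamma_k$ are below one, and hence so is $\gamma_c$. In our setting the $\gamma_k$ may exceed one.

\begin{lemma}[Contractive mapping]\label{lem:contr}
It holds that $\gamma_c^2\leq e^{-3\mu\nu/2}$ whenever
\begin{equation}\label{eq:step}
\alpha\leq\frac23,\qquad \mu\leq\frac{\nu}{2\delta(\nu+\rho)} .
\end{equation}
\end{lemma}
\begin{proof}
The argument is in Appendix~\ref{app:contr}.
\end{proof}

We assume throughout that $\gamma_c<1$, so that $T$ has a unique fixed point $\cw_\infty=\col\{w_{k,\infty}\}$. We set $\bx_{k,i}=\bw_{k,i}-w_{k,\infty}$ and, as in~\cite{part1}, study the mean-square perturbation vector
\[
\MSP_i=\col\{\E\|\bx_{k,i}\|^2\}_{k=1}^N .
\]

\begin{assumption}[Gradient noise]\label{as:noise}
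The iterates and the noise are adapted to a filtration $\{\cF_i\}$, the vector $\MSP_0$ is finite, and
\begin{equation}
\E[\bs_{k,i}|\cF_{i-1}]=0,\qquad\E[\|\bs_{k,i}\|^2|\cF_{i-1}]\leq\beta_k^2\|\bx_{k,i-1}\|^2+b_k .
\end{equation}
We write $b=\col\{b_k\}$, and let $\beta\geq0$ and $\sigma>0$ satisfy $\beta_k^2\leq\beta^2$ and $b_k\leq\sigma^2$ for all $k$.
\end{assumption}

The noise model of~\cite{part1} implies this one, with our $\beta_k^2$ equal to three times theirs and with the vector $b$ of~\cite[Theorem~2]{part1}. We allow arbitrary correlations between agents. Our bounds are expressed through
\begin{equation}\label{eq:kernel}
G=\diag\{\gamma_k^2+\mu^2\beta_k^2\},\qquad q=\gamma_c^2+\mu^2\beta^2,\qquad K_j(\theta)=q^{\theta j}\big[(CG)^jC\big]^{\circ(1-\theta)} .
\end{equation}

\subsubsection{Fixed point bias analysis}
The bias estimate in~\cite[Theorem~1]{part1} is a limit as $\mu\to0$. The following one holds at each step-size and at each agent.

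\begin{theorem}[Fixed point bias]\label{th:bias}
Let $\bar g=\max_\ell\|\nabla J_\ell(w^o_{\ell,\eta})\|$. For all $k$ and all $\theta\in[0,1]$,
\begin{equation}
\|w^o_{k,\eta}-w_{k,\infty}\|\leq\mu\bar g\bigg(1+\mu\delta\sum_{j\geq0}\Big(\sum_\ell[K_j(\theta)]_{k\ell}\Big)^{1/2}\bigg).
\end{equation}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:mse}.
\end{proof}

\subsubsection{Evolution of the stochastic recursion}

\begin{theorem}[Per-agent mean-square-error stability]\label{th:mse}
Under Assumptions~\ref{as:cost}--\ref{as:noise}, for all $\theta\in[0,1]$ and all $i\geq1$,
\begin{equation}\label{eq:main}
\boxed{\ \MSP_i\preceq q^{\theta i}\big[(CG)^i\big]^{\circ(1-\theta)}\,\MSP_0+\mu^2\sum_{j=0}^{i-1}K_j(\theta)\,b\ }
\end{equation}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:mse}.
\end{proof}

At $\theta=0$, inequality~\eqref{eq:main} is the iterated form of the recursion in~\cite[Theorem~2]{part1}. At $\theta=1$, it bounds each agent by the network total. To use the values in between, let $\dist(k,\ell)$ be the hop distance and put
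\begin{equation}
\bar\rho=\rho+\frac{\mu\beta^2}2,\qquad\zeta=\frac{4\bar\rho}{\nu+4\bar\rho},\qquad R=2+\frac{8\bar\rho+4\eta d}{\nu},\qquad N_k=\sum_{\ell=1}^Ne^{-\dist(k,\ell)/R}.
\end{equation}
The number $N_k\in[1,N]$ is a weighted count of the agents around $k$.

\begin{corollary}[Local bound]\label{cor:local}
Suppose that Assumption~\ref{as:noise} and~\eqref{eq:step} hold, and that $\mu\beta^2\leq\nu/5$. Then, for every agent $k$,
\begin{align}
\limsup_{i\to\infty}\E\|\bx_{k,i}\|^2&\leq\frac{8\mu\sigma^2}{\nu}\,(2+\ln N_k)\,N_k^{\zeta},\\
\|w^o_{k,\eta}-w_{k,\infty}\|&\leq\mu\bar g\Big(1+\frac{8\delta}{\nu}\,(2+\ln N_k)\,N_k^{\zeta/2}\Big).
\end{align}
In particular, $\limsup_{i}\E\|w^o_{k,\eta}-\bw_{k,i}\|^2=O(\mu)$.
\end{corollary}
\begin{proof}
The argument is in Appendix~\ref{app:local}.
\end{proof}

The step-size conditions involve neither $N$ nor the spectral gap, and they allow $\eta$ to be of order $1/\mu$. For convex costs we have $\zeta\leq2\mu\beta^2/\nu$, so the bound is logarithmic whenever $\mu\beta^2\ln N_k=O(\nu)$. On a $D$-dimensional grid or torus of any size, $N_k\leq(1+2R)^D$.

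\subsection{Optimal Dependence on the Network Size}

The exponent $\zeta$ is not the best possible. A different argument gives the optimal one.

\begin{theorem}[Worst-agent error]\label{th:sharp}
Suppose that Assumption~\ref{as:noise} and~\eqref{eq:step} hold. Let $\theta\in(0,1]$ and $\epsilon\in(0,1)$, with $\alpha<\theta/4$, and put
\[
\tau=\frac{\mu(1-4\alpha/\theta)}{1+\mu\rho},\qquad\chi=1+2\mu(\delta+\rho),\qquad\Gamma=\big(1+2(2-\theta)(1-\epsilon)^2(\nu+\rho)\tau\big)^\theta .
\]
If $(1+\mu\rho)^2+\chi\mu^2\beta^2\leq\Gamma$, then
\begin{equation}\label{eq:sharp}
\Big\|\limsup_{i\to\infty}\MSP_i\Big\|_\infty\leq\frac{\chi\mu^2\sigma^2}{\Gamma-1}\Big(\big(N/\epsilon^2\big)^\theta-1\Big).
\end{equation}
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:sharp}.
\end{proof}

To read this result, set $\rho'=\theta(2-\theta)(1-\epsilon)^2(\nu+\rho)$, so that $\Gamma=1+2\mu\rho'+O(\mu^2)$. If $\rho'>\rho$, the hypotheses hold for all $\mu$ below a threshold that depends only on $\theta,\epsilon,\nu,\rho,\delta,\beta$, and $\eta d$. The bound then becomes
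\begin{equation}\label{eq:sharp2}
\Big\|\limsup_{i\to\infty}\MSP_i\Big\|_\infty\leq(1+O(\mu))\,\frac{\mu\sigma^2}{2\rho'}\Big(\big(N/\epsilon^2\big)^\theta-1\Big),
\end{equation}
with $O(\mu)$ uniform in $N$. By~\eqref{eq:theta}, every $\theta\in(\theta^\star,1]$ is admissible if $\epsilon$ is small.

To state that this cannot be improved, fix $\nu,\rho,\beta,\sigma$ and define the worst-case coefficient
\begin{equation}
\Xi(N)=\sup_{\text{graph},\,\eta,\,\delta}\ \limsup_{\mu\to0}\ \frac1\mu\,\sup\Big\|\limsup_{i\to\infty}\MSP_i\Big\|_\infty .
\end{equation}
The graph has $N$ agents. The inner supremum is over all dimensions $M$, costs, noise processes, and initial conditions that satisfy Assumptions~\ref{as:cost} and~\ref{as:noise}.

\begin{theorem}[Optimality]\label{th:opt}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho=0$, then
\[
\frac{\sigma^2}{4\nu}\big(\sqrt{1+\ln N}-1\big)^2\leq\Xi(N)\leq\frac{\sigma^2}{4\nu}\big(\ln N+2\ln\ln N+O(1)\big).
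\]
\item[(b)] If $\rho>0$, then, for a constant $c$ that depends only on $\rho/\nu$ and for all large $N$,
\[
\frac{\sigma^2}{8\theta^\star(\nu+\rho)}\big(N^{\theta^\star}-2\big)\leq\Xi(N)\leq\frac{c\,\sigma^2}{\rho}\big(N\ln^2N\big)^{\theta^\star}.
\]
\item[(c)] Let $\rho=0$, $\eta=6\nu$, $\delta=84\nu$, and $\mu\leq1/(168\nu)$. On every complete binary tree with unit weights, there is an instance in which the root has mean-square error at least $\mu\sigma^2\log_2(N+1)/(500\nu)$ at all times.
\end{enumerate}
All lower bounds use infinitely differentiable costs with $\cw^o_\eta=\cw_\infty=0$, and additive noise of norm $\sigma$ that is independent over time and across agents.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:opt}.
\end{proof}

The noise in these examples satisfies all the noise conditions of~\cite{part1}. The examples for (a) and (b) are line networks in which $\eta d$ and $\delta$ grow with $N$. Part (c) shows that logarithmic growth persists when the degrees, $\eta$, $\delta$, and $\mu$ stay fixed. Hence the size-free bound of~\cite{part1} cannot hold on all graphs once the individual costs are merely convex.

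\subsection{Stability of the Fourth-Order Error Moment}

Our argument also extends~\cite[Theorem~3]{part1}. The fourth-order noise condition used there implies the one below, after the constants $\beta_k$ and $b_k$ are enlarged.

\begin{theorem}[Fourth-order error moment]\label{th:four}
In addition to Assumption~\ref{as:noise}, suppose that the initial iterates have finite fourth moments and that
\[
4\,\E[\|\bs_{k,i}\|^4|\cF_{i-1}]^{1/2}\leq\beta_k^2\|\bx_{k,i-1}\|^2+b_k .
\]
Then Theorem~\ref{th:mse} and Corollary~\ref{cor:local} hold with $(\E\|\bx_{k,i}\|^4)^{1/2}$ in place of $\E\|\bx_{k,i}\|^2$.
\end{theorem}
\begin{proof}
The argument is in Appendix~\ref{app:mse}.
\end{proof}

%======================================
\section{An example with partial observations}

Take a ring with unit weights, where $M\geq2$ divides $N$, and let $\eta>0$. Agent $k$ has the cost $J_k(w)=\frac12([w]_{k\bmod M}-t_k)^2$ for some target $t_k$. Each agent sees a single coordinate, so no cost is strongly convex and~\cite{part1} does not apply.

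Fix a coordinate and let $y\in\R^N$ collect its values over the ring. Cut the ring into arcs of $M$ agents, each starting at an agent $k_0$ that sees this coordinate. For $k$ in that arc, the Cauchy--Schwarz inequality gives
\[
y_k^2\leq\Big(1+\frac M\eta\Big)\Big(y_{k_0}^2+\eta\sum_{\{\ell,\ell+1\}\subset\text{arc}}(y_\ell-y_{\ell+1})^2\Big).
\]
Summing over agents and coordinates shows that Assumption~\ref{as:cost} holds with $\rho=0$, $\delta=1$, and $\nu=1/(M+M^2/\eta)$. Since $N_k\leq1+2R$, Corollary~\ref{cor:local} gives every agent a mean-square perturbation $O(\mu\sigma^2)$. Neither the constant nor the range of step-sizes depends on $N$.

%======================================
\section{Conclusion}

Per-agent stability of multitask diffusion requires strong convexity only of the regularized network cost. In the worst case, the price of this weaker hypothesis is a factor $\frac14\ln N$ for convex costs and a power $N^{\theta^\star+o(1)}$ for nonconvex costs. On grids there is no dependence on $N$. Two questions remain open. For $\rho>0$, our bounds on $\Xi(N)$ differ by a factor of order $(\ln N)^{2\theta^\star}$. Also, our lower bounds let $M$ grow, and we have not determined the worst case for independent noise in a fixed dimension.

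%======================================
\appendices

\section{Proof of Lemma~\ref{lem:contr}}\label{app:contr}

Let $\cH=\diag\{\nabla^2J_k(w_k)\}$ and $\cD=I-\mu\cH$. From $(\delta I-\cH)(\cH+\rho I)\geq0$ we get $\cH^2\leq(\delta-\rho)\cH+\rho\delta I$. Condition~\eqref{eq:step} gives $\mu\nu\leq\mu\delta\leq\frac12$, so $t=1-\mu(\delta-\rho)/2$ lies in $[0,1]$. Using $\cH\geq\nu I-\eta\cL$, we obtain
\[
\cD^2\leq(1+\mu^2\rho\delta)I-2\mu t\cH\leq\big(1-2\mu\nu+\mu^2\delta(\nu+\rho)\big)I+2\mu\eta\cL\leq3uI-2\cC,
\]
where $u=1-\mu\nu/2\geq\frac34$. Hence $\|\cC\cD\|^2=\|\cC\cD^2\cC\|$ is at most the largest value of $c^2(3u-2c)$ over the eigenvalues $c$ of $C$. These satisfy $c\geq1-2\alpha\geq-\frac13$, and therefore
\[
u^3-c^2(3u-2c)=(u-c)^2(u+2c)\geq0 .
\]
Thus $\gamma_c^2\leq u^3\leq e^{-3\mu\nu/2}$.

\section{Proofs of Theorems~\ref{th:bias}, \ref{th:mse}, and~\ref{th:four}}\label{app:mse}

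Call $\cD=I-\mu\,\diag\{H_k\}$ \emph{admissible} if $\diag\{H_k\}$ is an average of matrices of the form $\diag\{\nabla^2J_k(w_k)\}$. By convexity, $\|I-\mu H_k\|\leq\gamma_k$ and $\|\cC\cD\|\leq\gamma_c$, and the $H_k$ obey the inequalities in Assumption~\ref{as:cost}. With $\bH_{k,i-1}=\int_0^1\nabla^2J_k(w_{k,\infty}+t\bx_{k,i-1})\,dt$, the stacked error satisfies
\begin{equation}\label{eq:err}
\bx_i=\cC(\boldsymbol{\cD}_{i-1}\bx_{i-1}+\mu\bs_i),\qquad\boldsymbol{\cD}_{i-1}=I-\mu\,\diag\{\bH_{k,i-1}\},
\end{equation}
where $\boldsymbol{\cD}_{i-1}$ is admissible and $\cF_{i-1}$-measurable.

Fix $\theta\in[0,1]$. For a vector $g\in\R^N$ with positive entries, write $\|x\|_g^2=\sum_\ell g_\ell^{1-\theta}\|x_\ell\|^2$.

\begin{lemma}[Weighted contraction]\label{lem:weights}
For every admissible $\cD$ and every block vector $x$,
\begin{align}
\|\cC\cD x\|_g^2+\mu^2\sum_\ell[Cg]_\ell^{1-\theta}\beta_\ell^2\|x_\ell\|^2&\leq q^\theta\|x\|^2_{GCg},\label{eq:w1}\\
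\|\cC x\|_g^2&\leq\|x\|^2_{Cg}.\label{eq:w2}
\end{align}
\end{lemma}
\begin{proof}
For complex $z$, define
\[
F(z)=\begin{bmatrix}\diag\{g_\ell^{z/2}I_M\}\,\cC\cD\\[2pt] \mu\,\diag\{\beta_\ell[Cg]_\ell^{z/2}I_M\}\end{bmatrix}\diag\{[GCg]_\ell^{-z/2}I_M\}.
\]
This function is entire, and it is bounded on the strip $0\leq\mathrm{Re}\,z\leq1$. When $\mathrm{Re}\,z=0$, all the powers have modulus one, so $\|F(z)\|^2\leq q$.

Since $C$ is symmetric and stochastic, Jensen's inequality gives $\sum_\ell g_\ell\|[\cC y]_\ell\|^2\leq\sum_\ell[Cg]_\ell\|y_\ell\|^2$ for all complex block vectors $y$. Together with $\|[\cD x]_\ell\|\leq\gamma_\ell\|x_\ell\|$ and the definition of $G$, this yields $\|F(z)\|\leq1$ when $\mathrm{Re}\,z=1$.

Hadamard's three-lines theorem, applied to $v^*F(z)u$ for unit vectors $u$ and $v$, now gives $\|F(1-\theta)\|^2\leq q^\theta$. This is~\eqref{eq:w1}. The same argument with $\cD=I$, $G=I$, $\beta_\ell=0$, and $q=1$ gives~\eqref{eq:w2}.
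\end{proof}

\emph{Theorem~\ref{th:mse}.} The cross term in~\eqref{eq:err} has zero conditional mean. We apply~\eqref{eq:w2} to the noise, then Assumption~\ref{as:noise}, and then~\eqref{eq:w1}, to find
\begin{equation}\label{eq:onestep}
\E[\|\bx_i\|_g^2|\cF_{i-1}]\leq q^\theta\|\bx_{i-1}\|^2_{GCg}+\mu^2\sum_\ell[Cg]_\ell^{1-\theta}b_\ell .
\end{equation}
Let $e_k$ be the $k$-th basis vector and let $t>0$. Use~\eqref{eq:onestep} at time $i-j$ with $g=(GC)^j(e_k+t\mathbf 1)$, for $j=0,\ldots,i-1$. Take expectations, chain the inequalities, and let $t\downarrow0$. Since $(GC)^je_k$ and $C(GC)^je_k$ are the $k$-th rows of $(CG)^j$ and $(CG)^jC$, we obtain the $k$-th entry of~\eqref{eq:main}.

\emph{Theorem~\ref{th:four}.} Let $X=\cC\boldsymbol{\cD}_{i-1}\bx_{i-1}$ and $Y=\mu\cC\bs_i$. In any inner product space,
\[
\|X+Y\|^4\leq\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4+4\|X\|^2\langle X,Y\rangle .
\]
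Hence $\E[\|\bx_i\|_g^4|\cF_{i-1}]^{1/2}\leq\|X\|_g^2+4\,\E[\|Y\|_g^4|\cF_{i-1}]^{1/2}$. By~\eqref{eq:w2}, the conditional Minkowski inequality, and~\eqref{eq:w1}, this is at most the right-hand side of~\eqref{eq:onestep}. We take $L^2$ norms, iterate as before, and apply Minkowski's inequality to the initial term.

\emph{Theorem~\ref{th:bias}.} Let $v_\ell=\nabla J_\ell(w^o_{\ell,\eta})$. Optimality gives $v=-\eta\cL\cw^o_\eta$, that is, $\cC\cw^o_\eta=\cw^o_\eta+\mu v$. Consequently,
\[
T(\cC\cw^o_\eta)=\cC\cw^o_\eta-\mu\,\cC u,\qquad u_\ell=\nabla J_\ell(w^o_{\ell,\eta}+\mu v_\ell)-v_\ell,\qquad\|u_\ell\|\leq\mu\delta\bar g .
\]
The vector $y=\cw_\infty-\cC\cw^o_\eta$ therefore satisfies $y=\cC\cD y-\mu\,\cC u$ for an admissible $\cD$. Since $\gamma_c<1$, we have $y=-\mu\sum_{j\geq0}(\cC\cD)^j\cC u$. Lemma~\ref{lem:weights}, with the same weights as above, gives
\[
\big\|[(\cC\cD)^j\cC u]_k\big\|^2\leq\sum_\ell[K_j(\theta)]_{k\ell}\|u_\ell\|^2 .
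\]
The claim follows from $\cw_\infty-\cw^o_\eta=y+\mu v$.

\section{Proof of Corollary~\ref{cor:local}}\label{app:local}

We may take $\gamma_k=1+\mu\rho$, so that the entries of $G$ are at most $e^{2\mu\bar\rho}$. Since $\mu\nu\leq\frac12$, Lemma~\ref{lem:contr} gives $q\leq e^{-3\mu\nu/2}+\mu\nu/5\leq e^{-\mu\nu}$. Choose
\[
\theta=\zeta+\frac{1-\zeta}{2+\ln N_k},\qquad u=\frac{\theta}{(1-\theta)R}.
\]
Then $N_k^\theta\leq eN_k^\zeta$. Also $1-\theta\geq(1-\zeta)/2\geq1/R$, so that $u\leq1$.

The random walk with transition matrix $C$ moves with probability at most $\alpha$ at each step. Hence
\[
\sum_\ell[C^j]_{k\ell}\,e^{u\,\dist(k,\ell)}\leq\big(1+\alpha(e^u-1)\big)^j\leq e^{2\alpha uj}.
\]
By H\"older's inequality and $2\alpha/R\leq\mu\nu/2$,
\[
\sum_\ell[C^j]_{k\ell}^{1-\theta}\leq e^{2\alpha uj(1-\theta)}N_k^\theta\leq e^{\theta\mu\nu j/2}N_k^\theta .
\]
Inserting these estimates into~\eqref{eq:kernel} gives
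\[
\sum_\ell[K_j(\theta)]_{k\ell}\leq e^{5/4}N_k^\zeta\,e^{-\mu rj},\qquad r=\frac{\theta\nu}2-2\bar\rho(1-\theta)=\frac{\nu}{2(2+\ln N_k)} .
\]
The same estimates show that the $k$-th entry of the initial term in~\eqref{eq:main} tends to zero. Since $\mu r\leq\frac18$, we have $\sum_je^{-\mu rj}\leq9/(8\mu r)$ and $\sum_je^{-\mu rj/2}\leq17/(8\mu r)$. Theorems~\ref{th:mse} and~\ref{th:bias} now give the two bounds, because $\frac94e^{5/4}<8$ and $\frac{17}4e^{5/8}<8$.

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Put $p=2/\theta\geq2$ and $c=\chi\mu^2\sigma^2/(\Gamma-1)$. In this appendix, all errors and noise vectors are divided by $\sqrt c$. We view them as elements of the Hilbert space with inner product $\langle\ba,\ba'\rangle=\E\,\ba^\top\ba'$ and norm $|\cdot|$. Define
\[
\Phi(\ba)=(1+|\ba|^2)^{p/2},\qquad Z_i^2=\sum_k\Phi(\bx_{k,i}),\qquad Z_i\geq\sqrt N .
\]
The power is taken outside the expectation, so only second moments are needed. Fix $i$ and write
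\[
\ba_k=(I-\mu\bH_{k,i-1})\bx_{k,i-1}+\mu\bs_{k,i},\qquad\bV_k=\bH_{k,i-1}+\rho I\geq0,\qquad r_k=|\ba_k|,\qquad\pi_k=(1+r_k^2)^{p/2-1}.
\]

\emph{Step 1: A test vector.} For $r\geq0$, let
\[
\varphi(r)=r(1+r^2)^{p/2-1},\qquad f(r)=\sqrt{\theta(2-\theta)}\,\big((1+r^2)^{p/4}-1\big).
\]
Since $\theta(2-\theta)=4(p-1)/p^2$, we have $f'(r)^2=(p-1)r^2(1+r^2)^{p/2-2}\leq\varphi'(r)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:sv}
(f(r)-f(s))^2\leq(r-s)(\varphi(r)-\varphi(s)),\qquad f(r)^2\leq r\varphi(r).
\end{equation}
Set $\by_k=f(r_k)\ba_k/r_k$, with $\by_k=0$ if $r_k=0$, and $B_{k\ell}=\langle\pi_k\ba_k-\pi_\ell\ba_\ell,\ba_k-\ba_\ell\rangle$. Write $\langle\ba_k,\ba_\ell\rangle=t\,r_kr_\ell$ with $|t|\leq1$. Then
\begin{align*}
B_{k\ell}&=(r_k-r_\ell)(\varphi(r_k)-\varphi(r_\ell))+(1-t)\big(r_\ell\varphi(r_k)+r_k\varphi(r_\ell)\big),\\
|\by_k-\by_\ell|^2&=(f(r_k)-f(r_\ell))^2+2(1-t)f(r_k)f(r_\ell).
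\end{align*}
By~\eqref{eq:sv} and the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:test}
|\by_k-\by_\ell|^2\leq B_{k\ell},\qquad\E\,\by_k^\top\bV_k\by_k\leq\pi_k\,\E\,\ba_k^\top\bV_k\ba_k .
\end{equation}
We also have
\begin{equation}\label{eq:Blow}
B_{k\ell}=\tfrac12(\pi_k+\pi_\ell)|\ba_k-\ba_\ell|^2+\tfrac12(\pi_k-\pi_\ell)(r_k^2-r_\ell^2)\geq\tfrac12\max\{\pi_k,\pi_\ell\}\,|\ba_k-\ba_\ell|^2 .
\end{equation}

\emph{Step 2: Adaptation.} Let $v\in[0,\delta+\rho]$ be an eigenvalue of $\bV_k$. Then $t=\mu v/(1+\mu\rho)$ lies in $[0,1]$, and $\tau v\leq t$. Since $(1-t)^2(1+2t)\leq1$, it follows that
\[
(I-\mu\bH_{k,i-1})(I+2\tau\bV_k)(I-\mu\bH_{k,i-1})\leq(1+\mu\rho)^2I .
\]
Moreover, $I+2\tau\bV_k\leq\chi I$, and $\bV_k$ is $\cF_{i-1}$-measurable. Assumption~\ref{as:noise}, the hypothesis on $\Gamma$, and the choice of $c$ give
\[
1+r_k^2+2\tau\,\E\,\ba_k^\top\bV_k\ba_k\leq\Gamma\,(1+|\bx_{k,i-1}|^2).
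\]
We raise this to the power $p/2\geq1$, and use convexity and~\eqref{eq:test}:
\begin{equation}\label{eq:adapt}
\Phi(\ba_k)+p\tau\,\E\,\by_k^\top\bV_k\by_k\leq\Gamma^{p/2}\,\Phi(\bx_{k,i-1}).
\end{equation}

\emph{Step 3: Combination.} The matrix $P=I-L/d$ is symmetric and stochastic, and
\[
\bx_{k,i}=\sum_\ell P_{k\ell}\big(\ba_k+\alpha(\ba_\ell-\ba_k)\big).
\]
The gradient of $\Phi$ at $\ba_k$ is $p\pi_k\ba_k$. On the segment from $\ba_k$ to $\ba_\ell$, its Hessian has norm at most $p(p-1)\max\{\pi_k,\pi_\ell\}$. Convexity of $\Phi$, Taylor's formula, and~\eqref{eq:Blow} give
\[
\Phi(\bx_{k,i})\leq\Phi(\ba_k)+\sum_\ell P_{k\ell}\Big(\alpha p\,\pi_k\langle\ba_k,\ba_\ell-\ba_k\rangle+\alpha^2p(p-1)B_{k\ell}\Big).
\]
We sum over $k$ and symmetrize. Using $\mu(1-2(p-1)\alpha)\geq\tau>0$ and~\eqref{eq:test}, we get
\begin{equation}\label{eq:comb}
Z_i^2\leq\sum_k\Phi(\ba_k)-\frac{p\alpha}2\big(1-2(p-1)\alpha\big)\sum_{k,\ell}P_{k\ell}B_{k\ell}\leq\sum_k\Phi(\ba_k)-p\tau\eta\,\E\,\by^\top\cL\by .
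\end{equation}

\emph{Step 4: Collective curvature.} Assumption~\ref{as:cost} gives $\diag\{\bV_k\}+\eta\cL\geq(\nu+\rho)I$ for every realization. Hence~\eqref{eq:adapt} and~\eqref{eq:comb} imply
\[
Z_i^2+p\tau(\nu+\rho)\sum_k|\by_k|^2\leq\Gamma^{p/2}Z_{i-1}^2 .
\]
By~\eqref{eq:comb}, $\sum_k\Phi(\ba_k)\geq Z_i^2\geq N$. The triangle inequality in $\R^N$ then yields
\[
\sum_k|\by_k|^2=\theta(2-\theta)\sum_k\big(\sqrt{\Phi(\ba_k)}-1\big)^2\geq\theta(2-\theta)\big(Z_i-\sqrt N\big)^2 .
\]
With $\kappa=2(2-\theta)(\nu+\rho)\tau>0$, we have shown that
\begin{equation}\label{eq:Z}
Z_i^2+\kappa\big(Z_i-\sqrt N\big)^2\leq\big(1+\kappa(1-\epsilon)^2\big)Z_{i-1}^2 .
\end{equation}
In particular, $Z_i\leq\max\{\sqrt N/\epsilon,Z_{i-1}\}$, so $Z=\limsup_iZ_i$ is finite. Passing to the limit in~\eqref{eq:Z} along a subsequence on which $Z_i\to Z$ gives $Z-\sqrt N\leq(1-\epsilon)Z$. Thus $Z^2\leq N/\epsilon^2$. Finally, $1+|\bx_{k,i}|^2\leq Z_i^{2\theta}$, and undoing the scaling gives~\eqref{eq:sharp}.

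\section{Proof of Theorem~\ref{th:opt}}\label{app:opt}

\subsection{Upper bounds}

Take $\epsilon=1/\ln N$ in~\eqref{eq:sharp2}, with $N$ large. If $\rho=0$, every $\theta\in(0,1]$ is admissible. Letting $\mu\to0$ and then $\theta\to0$ gives $\Xi(N)\leq\sigma^2\ln(N/\epsilon^2)/(4\nu(1-\epsilon)^2)$, which is the upper bound in (a).

If $\rho>0$, the function $\theta(2-\theta)$ has a positive derivative at $\theta^\star<1$. Hence $\rho'>\rho$ for $\theta=\theta^\star+c'/\ln N$, with a suitable $c'=c'(\rho/\nu)$ and all large $N$. This gives the upper bound in (b).

\subsection{Turning independent noise into a constant force}

The next lemma builds costs under which the noise at agent $k$ acts as a constant force $f_k$, in a direction common to all agents.

\begin{lemma}\label{lem:rect}
Let the scalars $\nu_k\geq-\rho$ satisfy $\eta L+\diag\{\nu_k\}\geq\nu I_N$, and let $\bar\nu=\max_k\nu_k$. Fix $h>\rho$ and $\iota\in(0,1)$, and put
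\[
v^\circ=\frac{\mu\sigma^2(1-\alpha)^2}{2(h+\bar\nu+\eta d)} .
\]
Suppose that $m,f\in\R^N$ have positive entries and satisfy
\begin{equation}\label{eq:force}
m=C\big(m-\mu\,\diag\{\nu_k\}\,m+\mu f\big),\qquad f_km_k\leq(1-\iota)hv^\circ\quad\text{for all }k .
\end{equation}
Suppose also that~\eqref{eq:step} holds for some
\begin{equation}\label{eq:delta}
\delta\geq\bar\nu+\frac1\iota\Big(h+\frac{\max_kf_k^2}{hv^\circ}\Big).
\end{equation}
Then there is an instance of the type described in Theorem~\ref{th:opt}, satisfying Assumption~\ref{as:cost} with $(\nu,\rho,\delta)$, in which $\|\bw_{k,i}\|\geq m_k$ for all $k$, all $i$, and every realization.
\end{lemma}

\begin{proof}
Since $\mu(\bar\nu+h)\leq\mu\delta\leq\frac12$ and $h>\rho$, the matrix $B=C\,\diag\{1-\mu(\nu_k+h)\}$ has nonnegative entries and $\|B\|<1$. Let
\[
v_k=\mu^2\sigma^2\sum_{j\geq0}\sum_\ell[B^jC]_{k\ell}^2 .
\]
From $[B^jC]_{kk}\geq(1-\alpha)^{j+1}(1-\mu(\bar\nu+h))^j$ we get $v_k\geq v^\circ$.

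\emph{Costs.} Put $t_k=f_k/(h\sqrt{v_k})$. By~\eqref{eq:force}, $t_km_k\leq(1-\iota)\sqrt{v_k}$. Hence
\[
\kappa_k=\frac{h(1+t_k^2)\sqrt{v_k}}{\sqrt{v_k}-t_km_k}
\]
is positive, and $\nu_k+\kappa_k\leq\delta$ by~\eqref{eq:delta}. For a large integer $n$, write $w=(u,y)\in\R\times\R^{Nn}$ and define
\[
J_k^0(w)=\frac{\nu_k}2\|w\|^2+\frac{\kappa_k}2\min_{w'\in\mathcal K_k}\|w-w'\|^2,\qquad\mathcal K_k=\{(u,y):\|y\|\leq t_ku\}.
\]
Half the squared distance to the convex cone $\mathcal K_k$ is convex and has a $1$-Lipschitz gradient. When $u>0$ and $\|y\|>t_ku$, this gradient equals $(\|y\|-t_ku)(-t_k,\,y/\|y\|)/(1+t_k^2)$. Therefore
\begin{equation}\label{eq:grad}
\nabla J_k^0(m_k,y)=\big(\nu_km_k-f_k,\ (\nu_k+h)y\big)\qquad\text{whenever }\|y\|=\sqrt{v_k}.
\end{equation}
To obtain $J_k$, convolve $J_k^0$ with a smooth probability density supported in the ball of radius $1/n$, and subtract a linear function so that $\nabla J_k(0)=0$. Then $\nu_kI\leq\nabla^2J_k\leq\delta I$ and $\|\nabla J_k-\nabla J_k^0\|\leq2\delta/n$ everywhere. Assumption~\ref{as:cost} holds, and $\cw^o_\eta=\cw_\infty=0$.

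\emph{Noise.} Let $\{e_{k,j}\}$, for $1\leq k\leq N$ and $0\leq j<n$, be an orthonormal basis of $\R^{Nn}$. Set $\boldsymbol\xi_{k,i}=\pm\sigma e_{k,\,i\bmod n}$, with independent fair signs for $i\geq1$ and the sign $+$ for $i\leq0$. The noise is $\bs_{k,i}=(0,\boldsymbol\xi_{k,i})$.

\emph{Trajectory.} Define
\[
\by_{k,i}=\mu\sum_{j\geq0}\sum_\ell[B^jC]_{k\ell}\,\boldsymbol\xi_{\ell,i-j},\qquad\bw^\circ_{k,i}=(m_k,\by_{k,i}).
\]
The vectors $\boldsymbol\xi_{\ell,i-j}$ with $j<n$ are orthogonal, and the remaining terms are geometrically small. Thus $\|\by_{k,i}\|\to\sqrt{v_k}$ as $n\to\infty$, uniformly over $i$ and over the signs.

If the gradients at $\bw^\circ_{k,i}$ were given by the right-hand side of~\eqref{eq:grad}, then $\bw^\circ_{k,i}$ would solve~\eqref{eq:alg} exactly, by~\eqref{eq:force} and the definition of $B$. Since the gradients are $\delta$-Lipschitz, $\bw^\circ_{k,i}$ solves~\eqref{eq:alg} up to a stacked error of norm at most $\varepsilon_n$ per step, where $\varepsilon_n\to0$ is deterministic. Start the algorithm from the deterministic points $\bw^\circ_{k,0}$. Lemma~\ref{lem:contr} gives
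\[
\|\bw_{k,i}-\bw^\circ_{k,i}\|\leq\frac{\varepsilon_n}{1-e^{-3\mu\nu/4}}\qquad\text{for all }k\text{ and }i .
\]
As $\|\bw^\circ_{k,i}\|\to(m_k^2+v_k)^{1/2}>m_k$ uniformly, any large $n$ will do.
\end{proof}

We use the following consequence. Let $S=\eta L+\diag\{\nu_k\}\geq\nu I_N$, with $\nu_k\geq-\rho$. Then
\begin{equation}\label{eq:crit}
z_k>0\ \text{ and }\ 0<z_k[Sz]_k\leq\frac{\sigma^2}2\ \text{ for all }k\qquad\Longrightarrow\qquad\Xi(N)\geq z_1^2 .
\end{equation}
Indeed, fix $\iota\in(0,1)$ and choose $h>\rho$ with $h/(h+\bar\nu+\eta d)>1-\iota$. Let $f=(1-\iota)\sqrt\mu\,Sz$. The equation in~\eqref{eq:force} reads $(\eta L+C\,\diag\{\nu_k\})m=Cf$. It is solvable for small $\mu$, and $m/\sqrt\mu\to(1-\iota)z$ as $\mu\to0$. Hence the limit of $f_km_k/\mu$ is at most $(1-\iota)^2\sigma^2/2$, while the limit of $hv^\circ/\mu$ exceeds $(1-\iota)\sigma^2/2$. So~\eqref{eq:force} holds for small $\mu$, and~\eqref{eq:delta} holds with $\delta$ independent of $\mu$. Lemma~\ref{lem:rect} gives $\Xi(N)\geq(1-\iota)^2z_1^2$, and we let $\iota\downarrow0$.

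\subsection{The line network: parts (a) and (b)}

Put $\lambda=\nu+\rho$ and $s=\theta^\star/2\in[0,\frac12)$, so that $4\lambda s(1-s)=\rho$. Let $\omega_k=4\lambda k(k-s)$. Take the line $1,\ldots,N$ with
\[
\eta\,a_{k,k+1}=\omega_k\ \text{ and }\ \nu_k=-\rho\quad(k<N),\qquad\nu_N=\omega_N-\rho .
\]
For a sequence $y_1,\ldots,y_{N+1}$ and $1\leq k\leq N$, define
\[
[\Delta y]_k=\omega_k(y_k-y_{k+1})-\omega_{k-1}(y_{k-1}-y_k),
\]
where the second term is absent for $k=1$. When $y_{N+1}=0$, we have $\Delta y=(S+\rho I)y$.

Define $U$ by $U_{N+1}=1$ and $U_{k+1}=(1-s/k)U_k$. Then $\omega_k(U_k-U_{k+1})=4\lambda s(k-s)U_k=4\lambda s\,kU_{k+1}$, and hence
\begin{equation}\label{eq:U}
[\Delta U]_k=4\lambda s(1-s)U_k .
\end{equation}

\emph{Collective convexity.} Identity~\eqref{eq:U} also holds if $s$ is replaced by $\frac12$ in $\omega$ and $U$. In that case, replacing $U_{N+1}$ by zero gives $(S+\rho I)U\succeq\lambda U$. The smallest eigenvalue of $S+\rho I$ has a nonnegative eigenvector, by the Perron--Frobenius theorem. Pairing this eigenvector with $U$ shows that the eigenvalue is at least $\lambda$. The quadratic form of $S+\rho I$ is $\sum_{k\leq N}\omega_k(y_k-y_{k+1})^2$ with $y_{N+1}=0$, and it increases when $s$ decreases. Therefore $S\geq\nu I$ for our value of $s$.

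\emph{The case $\rho>0$.} We have $\omega_k(1/U_{k+1}-1/U_k)=4\lambda s\,k/U_k$. Thus $[\Delta(-1/U)]_k$ equals $4\lambda s/U_1$ for $k=1$, and $4\lambda s(1+s)/U_k$ for $k\geq2$. Let $z_k=c\,(U_k-1/U_k)$ with $c=\sigma/\sqrt{16\lambda s}$. Then $z_{N+1}=0$, and~\eqref{eq:U} gives
\[
0<[Sz]_k\leq\frac{c\,(4\lambda s(1+s)+\rho)}{U_k}=\frac{8\lambda s\,c}{U_k}.
\]
Hence $z_k[Sz]_k\leq8\lambda sc^2=\sigma^2/2$. Since $U_1=\prod_{k\leq N}(1-s/k)^{-1}\geq N^s$, we have $z_1^2\geq c^2(N^{2s}-2)$. Now~\eqref{eq:crit} proves the lower bound in (b).

\emph{The case $\rho=0$.} Here $\omega_k=4\nu k^2$. Let
\[
y_k=\Big(1+\sum_{j=k}^N\frac1j\Big)^{1/2},\qquad Y_k=y_k+y_{k+1},
\]
so that $y_{N+1}=1$ and $\omega_k(y_k-y_{k+1})=4\nu k/Y_k$. This quantity increases strictly with $k$, so $[\Delta y]_k>0$. We have $Y_k\geq2y_k-1/y_k$. For $k\geq2$, we also have $Y_{k-1}\geq2y_k$ and
\[
(k-1)(Y_{k-1}-Y_k)=\frac{(k-1)(y_{k-1}^2-y_{k+1}^2)}{y_{k-1}+y_{k+1}}\leq\frac2{Y_k}.
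\]
Consequently,
\[
[\Delta y]_k=\frac{4\nu}{Y_k}\Big(1+\frac{(k-1)(Y_{k-1}-Y_k)}{Y_{k-1}}\Big)\leq\frac{8\nu\,y_k^3}{(2y_k^2-1)^2}.
\]
The final bound also holds for $k=1$, where $[\Delta y]_1=4\nu/Y_1$. Since $4y^3(y-1)\leq(2y^2-1)^2$ for $y\geq1$, we get $(y_k-1)[\Delta y]_k\leq2\nu$. Therefore $z_k=\sigma(y_k-1)/(2\sqrt\nu)$ satisfies the hypothesis of~\eqref{eq:crit}. As $y_1^2\geq1+\ln N$, this proves the lower bound in (a).

\subsection{The binary tree: part (c)}

Let the tree have depth $D\geq1$, so that $D+1=\log_2(N+1)$, and let $j(k)$ be the depth of agent $k$. Put $\nu_k=2\eta$ at the leaves and $\nu_k=0$ elsewhere. For $u_k=2^{-j(k)/2}$, the ratio $[Su]_k/(\eta u_k)$ equals $2-\sqrt2$ at the root, $3-\sqrt2$ at the leaves, and $3-2\sqrt2$ at the other agents. The Perron--Frobenius argument above gives $S\geq(3-2\sqrt2)\eta I\geq\nu I$.

We have $\mu\eta\leq1/28$ and $d\leq3$, so~\eqref{eq:step} holds. Choose $h=5\eta$ and $\iota=\frac12$, which gives $hv^\circ\geq\mu\sigma^2/16$. Let
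\[
z_k=c\,(D+1-j(k)),\qquad c^2=\frac{\mu\sigma^2}{64\,\eta\,(D+1)},\qquad m=Cz,\qquad f=\eta Lz+\diag\{\nu_k\}\,m ,
\]
with $c>0$. The equation in~\eqref{eq:force} holds by construction. The entries of $f$ are $2\eta c$ at the root, $\eta c(1+2\mu\eta)$ at the leaves, and $\eta c$ elsewhere. Also $0<m_k\leq c(D+1)$. Hence $f_km_k\leq\mu\sigma^2/32\leq hv^\circ/2$ and $f_k^2/(hv^\circ)\leq\eta$. Thus~\eqref{eq:delta} holds with $\delta=14\eta=84\nu$, and Lemma~\ref{lem:rect} applies. At the root,
\[
m_k^2=c^2(D+1-2\mu\eta)^2\geq\Big(\frac{27}{28}\Big)^2\,\frac{\mu\sigma^2(D+1)}{384\,\nu}\geq\frac{\mu\sigma^2(D+1)}{500\,\nu}.
\]

%======================================
\end{document}
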